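# Minimax Inequalities for Quasi-Convex n-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Summary.** – *We ask whether Ferro's minimax inequality, for continuous n-valued functions on finite dimensional compact convex sets, remains true when convexity is weakened to quasi-convexity. For the componentwise ordering it does if and only if $n\le 2$. More generally, if $n\le4$ or the ordering cone is a direct sum of anti-lattice cones, it does if and only if the cone does not contain three pairwise disjoint non-zero elements. When one of the two sets is a segment it holds for every closed, convex, pointed cone with interior points. In the positive cases no convex hulls are needed, although saddle-points may fail to exist.*

## 1. – Introduction.

In [2] Ferro introduced three classes of functions with values in an ordered space $\mathbf R^n$: convex, properly quasi-convex and quasi-convex functions. He proved a minimax theorem for each of the first two classes, and none for the third, which contains both.

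His theorem for convex functions [2, Theorem 5.2] concerns a continuous concave-convex $f$ on a product of compact convex sets. It gives

$$\beta_0\le\alpha_0\quad\text{for some }\ \beta_0\in\operatorname{co}\operatorname*{Inf_0}_{y\in Y}\operatorname*{Max}_{x\in X}f(x,y),\quad \alpha_0\in\operatorname{co}\operatorname*{Sup_0}_{x\in X}\operatorname*{Min}_{y\in Y}f(x,y).\tag{1}$$

The inner operations select Pareto optimal values, and the outer ones are performed after taking closures. We ask whether (1) holds for quasi-convex functions. For $n=1$ this is the continuous case of Sion's theorem [11].

The usual way to such inequalities is to compose $f$ with a strictly positive functional, which produces a saddle-point. It goes back to [10], [9], and covers the naturally quasi-convex functions of [12]. Quasi-convexity, however, may be destroyed by a strictly positive functional. It is preserved by the extreme functionals of the dual cone (see [8], [1]), but these give only weak saddle-points, hence statements on the larger sets of weakly optimal values used in [3], [12]. We know of no earlier treatment of (1) itself for quasi-convex functions.

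The answer depends on the cone, and it is not governed by the existence of saddle-points. For $\mathbf R^2_+$ saddle-points may be absent, yet (1) always holds, owing to the closures in Ferro's definitions. For $\mathbf R^3_+$ it fails.

Section 2 deals with disjoint elements of a cone. In Section 3 we formulate a stronger form of (1), without convex hulls, and give an example with no saddle-point. In Section 4 we construct the responses of one player to the other. Section 5 contains the minimax theorems. The stronger form holds under a condition $(H_2)$ on the cone, and also whenever $X$ or $Y$ is a segment, while (1) fails for every cone with three pairwise disjoint non-zero elements. This settles the question for $n\le4$ and for direct sums of anti-lattice cones. We do not classify all cones in dimension $n\ge5$.

## 2. – Disjoint elements and extreme functionals.

All ordering cones in this paper satisfy the condition

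$(H_1)$ $K\subset\mathbf R^n$ is a closed convex cone, $K\cap(-K)=\{0\}$ and $\operatorname{int}K\ne\emptyset$.

We write $u\le v$ for $v-u\in K$, and $d(z,S)$ for the Euclidean distance from $z$ to a set $S$. We fix $e\in K$ such that the closed unit ball centered at $e$ lies in $K$, and a linear functional $\mu$ such that $\mu(u)\ge\|u\|$ on $K$.

Let $K^*$ be the dual cone. The set $P=\{\ell\in K^*:\ell(e)=1\}$ is compact, convex and of dimension $n-1$. We denote by $E$ the set of its extreme points, so that $u\in K$ if and only if $\ell(u)\ge0$ for all $\ell\in E$.

As in [2], a function $\varphi$ on a convex set is *quasi-convex* if all the sets $\{\varphi\le a\}$, $a\in\mathbf R^n$, are convex. It is *quasi-concave* if $-\varphi$ is quasi-convex.

Two non-zero elements of $K$ form a *disjoint pair* if each of their common lower bounds is $\le0$. Three elements form a *disjoint triple* if any two of them form a disjoint pair. A cone without disjoint pairs is an *anti-lattice cone* (see [4], [6]).

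The following facts are known (see [6] for (i) and [1] for (ii)). We include the short proof.

LEMMA 2.1. – (i) Two non-zero elements $u,v\in K$ form a disjoint pair if and only if $\ell(u)\ell(v)=0$ for every $\ell\in E$.

(ii) $\varphi$ is quasi-concave (quasi-convex) if and only if $\ell\circ\varphi$ is so for every $\ell\in E$.

PROOF. – For $\ell\in E$ and $u,v\in\mathbf R^n$ we have

$$\sup\{\ell(a):a\le u,\ a\le v\}=\min\{\ell(u),\ell(v)\}.\tag{2}$$

The inequality $\le$ is clear. The constraints are strictly feasible, so by Lagrange duality the supremum equals $\ell_1(u)+\ell_2(v)$ for some $\ell_1,\ell_2\in K^*$ with $\ell_1+\ell_2=\ell$. By extremality $\ell_1=t\ell$ with $t\in[0,1]$, which gives the opposite inequality.

Now (i) follows from (2). So does the "only if" part of (ii), since on a segment a quasi-concave function dominates each common lower bound of its values at the endpoints. For the "if" part, write $\{\varphi\ge a\}=\bigcap_{\ell\in E}\{\ell\circ\varphi\ge\ell(a)\}$. □

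Our main hypothesis is the following.

$(H_2)$ There exist an anti-lattice cone $K'\subset\mathbf R^{n'}$ and a linear map $\pi:\mathbf R^n\to\mathbf R^{n'}$ such that:

(a) $\pi(K)\subset K'$;

(b) $\pi\circ\varphi$ is quasi-convex for $K'$ whenever $\varphi$ is quasi-convex for $K$;

(c) $K\cap\ker\pi$ contains no disjoint pair of $K$.

We call $\ell\in E$ *free* if $K\cap\ker\ell$ contains no disjoint pair of $K$.

PROPOSITION 2.2. – Condition $(H_2)$ holds in each of the following cases:

(i) $E$ has a free element (in particular, $K$ is an anti-lattice cone);

(ii) $K=K_1\oplus K_2$, where $K_1,K_2$ are anti-lattice cones.

PROOF. – (i) Take a free $\ell$ as $\pi$, put $K'=\mathbf R_+$, and use Lemma 2.1 (ii).

(ii) Let $K'=K_1$ and let $\pi$ be the first projection. Then (a) is clear, and (c) holds because a disjoint pair $(0,u),(0,v)$ of $K$ gives a disjoint pair $u,v$ of $K_2$. For (b), let $\varphi=(\varphi_1,\varphi_2)$ be quasi-convex and let $\varphi_1\le a_1$ at two points. If $a_2$ is an upper bound of the two corresponding values of $\varphi_2$, then $\varphi\le(a_1,a_2)$ on the segment joining these points. □

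THEOREM 2.3. – If $n\le4$ and $K$ contains no disjoint triple, then $E$ has a free element.

PROOF. – The proper exposed faces of $P$ are the sets $\{\ell\in P:\ell(u)=0\}$ with $u\in K\setminus\{0\}$. Call two such faces a *covering pair* if their union contains $E$. By Lemma 2.1, no three faces form covering pairs two by two. Suppose that no element of $E$ is free, that is, each of them lies in both faces of some covering pair.

If $n\le3$, a proper face contains at most $n-1$ points of $E$, so that $n\le|E|\le2n-3$. Then $P$ is a triangle, and its sides are pairwise covering, a contradiction.

Let $n=4$. Two distinct proper exposed faces have at most two points of $E$ in common. Hence a face containing five or more points of $E$ would belong to every covering pair, and the points of $E$ outside it would be free. So every proper exposed face contains at most four points of $E$, and $|E|\le7$. Thus $P$ is a three dimensional polytope whose facets are triangles or quadrilaterals. By enlarging faces, we need only consider covering pairs of facets.

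If $|E|=7$, each vertex is the unique common vertex of a covering pair of quadrilaterals, so there are at least seven such pairs. By Euler's formula $\sum_F(|F\cap E|-2)=10$, the sum being over the facets, so there are at most five quadrilaterals. But a graph with at most five vertices and at least seven edges contains a triangle (Mantel's theorem).

If $|E|=6$, any two quadrilaterals form a covering pair, so there are at most two of them. A covering pair with a common vertex consists of a quadrilateral $F$ and of one of the at most two facets containing both vertices outside $F$. If $F$ is the only quadrilateral, those two vertices are free. If there are two quadrilaterals $F,G$, they share two vertices. Each of them has at most one further partner, a triangle, with which it shares one vertex. So at most four vertices are not free.

If $|E|=5$, then $P$ is a pyramid over a quadrilateral or a bipyramid over a triangle. In the first case the base and two opposite triangles are pairwise covering. In the second case no facet contains both apexes, so each apex is free.

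If $|E|=4$, any three facets are pairwise covering. Every case gives a contradiction. □

## 3. – Minimax inequalities without saddle-points.

We recall the notation of [2] for a bounded set $S\subset\mathbf R^n$. The set $\operatorname{Sup}S$ consists of the maximal elements of $\operatorname{cl}S$, the set $\operatorname{Sup}_0S$ of those among them which dominate some element of $S$, and $\operatorname{Max}S=S\cap\operatorname{Sup}S$. The sets $\operatorname{Inf}S$, $\operatorname{Inf}_0S$, $\operatorname{Min}S$ are defined symmetrically. Every point $z$ of a compact set $S$ lies below a maximal element, obtained by maximizing $\mu$ on $S\cap(z+K)$, and likewise above a minimal one.

DEFINITION 3.1. – A function $f:X\times Y\to\mathbf R^n$ is *admissible* if $X\subset\mathbf R^m$ and $Y\subset\mathbf R^{m'}$ are non-empty, compact and convex, $f$ is continuous, each $f(\cdot,y)$ is quasi-concave and each $f(x,\cdot)$ is quasi-convex. □

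For such a function we put

$$U=\bigcup_{x\in X}\operatorname*{Min}_{y\in Y}f(x,y),\qquad V=\bigcup_{y\in Y}\operatorname*{Max}_{x\in X}f(x,y),$$

$$A=\operatorname{cl}U-K,\qquad B=\operatorname{cl}V+K .$$

The sets $A,B$ are closed. Since $B+K\subset B$,

$$z\le z'\quad\text{implies}\quad d(z',B)\le d(z,B).\tag{3}$$

The function $(y,x)\mapsto-f(x,y)$ is admissible on $Y\times X$, and for it the role of $B$ is played by $-A$.

We shall study the following strengthening of (1):

(M) there exist $(x_0,y_0)\in X\times Y$, $\beta\in\operatorname{Inf}_0V$ and $\alpha\in\operatorname{Sup}_0U$ such that $\beta\le f(x_0,y_0)\le\alpha$.

By [2, Proposition 3.1], (M) holds if $f$ has a generalized saddle-point, that is, a point whose value is both maximal for $f(\cdot,y_0)$ and minimal for $f(x_0,\cdot)$. For admissible functions such a point need not exist.

EXAMPLE. – Let $K=\mathbf R^2_+$, $X=Y=[-2,2]$, $t_+=\max\{t,0\}$ and

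$$f_1(x,y)=(x-1)_+(y+1)_+-(1-x)_+(y-1)_+,\qquad f_2(x,y)=f_1(-x,-y).$$

Both components are monotone in each variable when the other is fixed, so $f$ is admissible. The maximal values of $f(\cdot,y)$ are $(1+y,0)$, present when $y>-1$, and $(0,1-y)$, present when $y<1$. The minimal values of $f(x,\cdot)$ are $(x-1,0)$, present when $x<1$, and $(0,-1-x)$, present when $x>-1$. Hence

$$V=-U=\{(t,0),(0,t):0<t\le3\}.$$

No element of $V$ lies below an element of $U$, so there is no generalized saddle-point or saddle-value. Nevertheless $\operatorname{Inf}_0V=\operatorname{Sup}_0U=\{f(0,0)\}$. □

We shall use instead the following criterion.

PROPOSITION 3.2. – Let $f$ be admissible. If for every $\varepsilon>0$ some value of $f$ is within distance $\varepsilon$ of both $A$ and $B$, then (M) holds.

PROOF. – By compactness $f(x_0,y_0)\in A\cap B$ for some $(x_0,y_0)$. This value lies below a point of $\operatorname{cl}U$, hence below some $\alpha\in\operatorname{Sup}U$. As in the proof of [2, Theorem 5.2], it also lies above a minimal value of $f(x_0,\cdot)$, so that $\alpha\in\operatorname{Sup}_0U$. The element $\beta$ is found symmetrically. □

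## 4. – Improvements of quasi-concave functions.

The obstacle to a fixed point argument is that an average of points which improve on $x$ may give no improvement at all. The next lemma bounds this loss.

LEMMA 4.1. – Let $\pi$ be a linear map on $\mathbf R^n$ such that $K\cap\ker\pi$ contains no disjoint pair of $K$. For each $m$ there exists $\theta>0$ with the following property. Let $\varphi$ be quasi-concave on a convex set $X\subset\mathbf R^m$, let $x\in X$, $r>0$ and $L=\{x'\in X:\varphi(x')\ge\varphi(x)\}$, and let $I\subset L$. Assume

$$\|\pi(\varphi(x')-\varphi(x))\|\le\theta r\ \text{ for }x'\in L,\qquad \|\varphi(x')-\varphi(x)\|\ge r\ \text{ for }x'\in I .$$

Then $\|\varphi(x')-\varphi(x)\|\ge\theta r$ for every $x'\in\operatorname{co}I$.

PROOF. – For $u,v\in K$ put

$$\rho(u,v)=\sup\{d(a,-K):a\le u,\ a\le v\}.$$

Since $a\le w$ implies $d(a,-K)\le\|w\|$, the function $\rho$ is finite. It is non-decreasing in each variable and positively homogeneous. For non-zero $u,v$ it vanishes exactly when they form a disjoint pair. It is also continuous: if $u',v'$ are within distance $\delta$ of $u,v$ respectively and $a\le u,v$, then $a-\delta e\le u',v'$.

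There exists $c\in(0,1]$ such that $\rho(u,v)\ge c$ for all unit vectors $u,v\in K$ with $\|\pi u\|,\|\pi v\|\le c$. Otherwise a passage to the limit would give a disjoint pair in $K\cap\ker\pi$. By monotonicity and homogeneity, for $u,v\in K$ and $s>0$,

$$\|u\|,\|v\|\ge s\ \text{ and }\ \|\pi u\|,\|\pi v\|\le cs\quad\text{imply}\quad\rho(u,v)\ge cs.\tag{4}$$

Put $\theta=c^m$ and call $\varphi(x')-\varphi(x)$ the gain of $x'$. The set $L$ is convex. We show by induction on $j\le m$ that a convex combination $x'$ of $j+1$ points of $I$ has a gain $w$ of norm at least $c^jr$. For $j=0$ this is assumed. For $j\ge1$, the point $x'$ lies between two points of $L$ whose gains $u,v$ have norm at least $s=c^{j-1}r$. As $\theta r\le cs$, (4) applies. By quasi-concavity $w$ dominates every common lower bound of $u$ and $v$, so

$$\|w\|\ge\rho(u,v)\ge c^jr .$$

Carathéodory's theorem completes the proof. □

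By a *Kakutani map* we mean a multifunction, from a compact metric space into a compact convex subset of a Euclidean space, with closed graph and non-empty convex values. If a multifunction between such spaces has closed graph and non-empty values, its pointwise convex hull is a Kakutani map. This follows from Carathéodory's theorem, as in the proof of [2, Theorem 5.2].

We now let the maximizing player respond in two stages. He first makes $\pi\circ f$ almost maximal. After that, averaged improvements cannot cancel, and a bounded number of them brings him close to $B$.

PROPOSITION 4.2. – Let $(H_2)$ hold, let $f$ be admissible and $\varepsilon>0$. There exist an integer $N$ and a Kakutani map $\Phi$ from $X^{N+2}\times Y$ into $X^{N+2}$ such that

$$\xi=(u,x_0,\dots,x_N)\in\Phi(\xi,y)\quad\text{implies}\quad d(f(x_N,y),B)<\varepsilon .$$

PROOF. – Take $\theta$ from Lemma 4.1 and put $\delta=\theta\varepsilon/2$ and $g=\pi\circ f$. By (b), $g(\cdot,y)$ is quasi-concave for $K'$. For $(u,y)\in X\times Y$ define

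$$C(u,y)=\{x\in X:g(x,y)-g(u,y)\in K'\},$$

$$J(u,y)=\{x\in C(u,y):\|g(x,y)-g(u,y)\|\ge\delta\}.$$

Then $C$ is a Kakutani map, $J$ has closed graph, and $T=\{(u,y):J(u,y)\ne\emptyset\}$ is compact. Since $K'$ has no disjoint pair, Lemma 4.1 applies to $K'$ and $g(\cdot,y)$ with the zero map in place of $\pi$. It gives $u\notin\operatorname{co}J(u,y)$.

If $T=\emptyset$ put $\Theta(u,y)=X$. Otherwise let $\Theta(u,y)$ be the convex hull of the union of the sets $J(z)$, where $z$ runs over the points of $T$ nearest to $(u,y)$. The nearest point multifunction has closed graph and $T$ is compact, so $\Theta$ is a Kakutani map. On $T$ it coincides with $\operatorname{co}J$. Therefore

$$u\in\Theta(u,y)\quad\text{implies}\quad J(u,y)=\emptyset.\tag{5}$$

Next put

$$I(x,y)=\{x'\in X:f(x',y)\ge f(x,y),\ f(x',y)\in B\}.$$

This set is non-empty, because $f(x,y)$ lies below a maximal value of $f(\cdot,y)$. Moreover $I$ has closed graph, so $\operatorname{co}I$ is a Kakutani map. Choose $N$ such that $N\theta\varepsilon$ exceeds the oscillation of $\mu\circ f$ on $X\times Y$, and define

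$$\Phi(\xi,y)=\Theta(u,y)\times C(u,y)\times\operatorname{co}I(x_0,y)\times\dots\times\operatorname{co}I(x_{N-1},y).$$

Let $\xi\in\Phi(\xi,y)$ and $z_j=f(x_j,y)$. By quasi-concavity $z_0\le z_1\le\dots\le z_N$. Since $x_0\in C(u,y)$, condition (a) shows that every $x$ with $f(x,y)\ge z_0$ lies in $C(u,y)$. By (5), each such $x$ satisfies $\|g(x,y)-g(u,y)\|<\delta$. Applying this to $x$ and to $x_j$ we obtain

$$\|\pi(f(x,y)-z_j)\|<\theta\varepsilon\qquad\text{whenever }f(x,y)\ge z_j .$$

Suppose $d(z_N,B)\ge\varepsilon$. By (3) we have $d(z_j,B)\ge\varepsilon$ for every $j$, so $\|f(x,y)-z_j\|\ge\varepsilon$ for $x\in I(x_j,y)$. Lemma 4.1 with $r=\varepsilon$ now gives $\|z_{j+1}-z_j\|\ge\theta\varepsilon$ for $0\le j<N$. Hence $\mu(z_N-z_0)\ge N\theta\varepsilon$, contrary to the choice of $N$. □

With a single real parameter, $(H_2)$ is not needed.

PROPOSITION 4.3. – Let $X\subset\mathbf R^m$ be non-empty, compact and convex, and let $\varphi:X\times[0,1]\to\mathbf R^n$ be continuous and quasi-concave in the first variable. Let $S$ contain the maximal values of each $\varphi(\cdot,s)$ and satisfy $S+K\subset S$. Then for every $\varepsilon>0$ there is a continuous $\gamma:[0,1]\to X$ with $d(\varphi(\gamma(s),s),S)\le\varepsilon$ for all $s$.

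PROOF. – Choose $0=s_0<\dots<s_N=1$ so that $\|\varphi(x,s)-\varphi(x,s')\|\le\varepsilon/2$ for all $x$ whenever $s,s'$ lie in the same interval $[s_j,s_{j+1}]$. Choose successively points $x_j$ such that $\varphi(x_j,s_j)$ is a maximal value of $\varphi(\cdot,s_j)$ and $\varphi(x_{j+1},s_{j+1})\ge\varphi(x_j,s_{j+1})$. Let $\gamma$ be affine on each interval, with $\gamma(s_j)=x_j$.

For $s\in[s_j,s_{j+1}]$ quasi-concavity gives $\varphi(\gamma(s),s_{j+1})\ge\varphi(x_j,s_{j+1})$. The right hand side is within $\varepsilon/2$ of $S$, hence so is the left hand side, as in (3). The latter is within $\varepsilon/2$ of $\varphi(\gamma(s),s)$. □

## 5. – Minimax theorems.

THEOREM 5.1. – If $K$ satisfies $(H_2)$, then (M) holds for every admissible function.

PROOF. – Given $\varepsilon>0$, let $\Phi$ be the map of Proposition 4.2. Let $\Psi$, from $Y^{N'+2}\times X$ into $Y^{N'+2}$, be the corresponding map for $(y,x)\mapsto-f(x,y)$. Denote by $x_N$ and $y_{N'}$ the last components of $\xi\in X^{N+2}$ and $\eta\in Y^{N'+2}$. Then

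$$(\xi,\eta)\mapsto\Phi(\xi,y_{N'})\times\Psi(\eta,x_N)$$

is a Kakutani map of a compact convex set into itself, so it has a fixed point by [5]. At this point $f(x_N,y_{N'})$ is within distance $\varepsilon$ of both $B$ and $A$. Proposition 3.2 applies. □

Treating a chain of Kakutani maps on a product space is a known device (compare [7]). The specific ingredients here are Lemma 4.1 and the division into two stages.

THEOREM 5.2. – Let $K$ be any cone satisfying $(H_1)$. If $f$ is admissible and $X$ or $Y$ is a segment, then (M) holds.

PROOF. – By symmetry we may suppose $Y=[0,1]$. Proposition 4.3, applied to $f$ and $B$, gives a continuous $\gamma:[0,1]\to X$ with $d(f(\gamma(s),s),B)\le\varepsilon$. Applied to $(y,s)\mapsto-f(\gamma(s),y)$ and $-A$, it gives a continuous $\sigma:[0,1]\to[0,1]$ with $d(f(\gamma(s),\sigma(s)),A)\le\varepsilon$. We take $s$ with $\sigma(s)=s$ and use Proposition 3.2. □

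With two dimensional sets and a disjoint triple, even the convex hulls in (1) do not help.

THEOREM 5.3. – Let $K$ contain a disjoint triple. There exist a hexagon $X$, a triangle $Y$, an admissible $f$ on $X\times Y$ and $\lambda\in K^*$ such that

$$\operatorname*{Min}_{y\in Y}f(x,y)=\{0\}\ \text{ for every }x\in X,\qquad\lambda(v)\ge\tfrac14\ \text{ for every }v\in V .$$

In particular (1) is false for $f$.

PROOF. – First let $K=\mathbf R^3_+$, with basis $e_1,e_2,e_3$. Let $Y=\operatorname{co}\{e_1,e_2,e_3\}$, and let $X$ be the convex hull of the six points obtained by permuting the coordinates of $(4,2,-6)$. Thus $x_1+x_2+x_3=0$ on $X$. In what follows $\{i,j,k\}=\{1,2,3\}$. We define

$$h_{jk}(x,y)=\min\{x_j,\ x_j-x_k,\ 2y_k-y_i\},\qquad f_j=\max\{0,\ h_{jk},\ h_{ji}\}.$$

*The function $f=(f_1,f_2,f_3)$ is admissible.* It is continuous. Each $h_{jk}(x,\cdot)$ is the minimum of a constant and a linear function, hence quasi-convex, and therefore so is $f_j(x,\cdot)$. For $r\le0$ the set $\{x:f_j(x,y)\ge r\}$ is $X$. For $r>0$ it is empty, or one of the convex sets

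$$\{x\in X:x_j\ge r,\ x_j-x_k\ge r\},\qquad\{x\in X:x_j\ge r,\ x_j-x_i\ge r\},$$

or their union. The union is the convex set $\{x\in X:x_j\ge r\}$, since $x_j>0$ forces $x_i<0$ or $x_k<0$.

*Minimal values.* Put

$$M_i(y)=\max\{2y_j-y_k,\ 2y_k-y_j\},\qquad w_{ijk}(y)=M_i(y)\,e_i+(2y_k-y_i)_+\,e_j ,$$

and note that $M_i(y)\ge\max\{y_j,y_k\}$. If $x_i\ge x_j\ge x_k$, then $h_{ji},h_{ki},h_{kj}\le0$, and so

$$0\le f(x,y)\le w_{ijk}(y).\tag{6}$$

As $w_{ijk}(e_i)=0$, the only minimal value of $f(x,\cdot)$ is $0$.

*Maximal values.* At the vertex $x_i=4$, $x_j=2$, $x_k=-6$ we have $f(x,y)=w_{ijk}(y)$. Indeed, in $h_{ij},h_{ik},h_{jk}$ the terms depending on $x$ are then at least $2$, while those depending on $y$ are at most $2$. By (6), every maximal value of $f(\cdot,y)$ is therefore one of the six vectors $w_{ijk}(y)$.

Suppose $M_i(y)<1/4$. Then $y_j,y_k<1/4$ and $y_i>1/2$, so $w_{ijk}(y)=M_i(y)e_i$. Write $\{j,k\}=\{p,q\}$ with $y_p\le y_q$. Then $M_i(y)=2y_q-y_p$, whence

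$$w_{piq}(y)=M_p(y)\,e_p+M_i(y)\,e_i,\qquad M_p(y)\ge y_i>0 .$$

Thus $w_{ijk}(y)$ is not maximal. So each element of $V$ has non-negative coordinates, one of which is at least $1/4$. We take as $\lambda$ the sum of the coordinates.

*The general case.* Let $u_1,u_2,u_3$ be a disjoint triple of $K$, and put $Qt=\sum_jt_ju_j$ for $t\in\mathbf R^3$. By Lemma 2.1 (i), for each $\ell\in E$ the functional $\ell\circ Q$ is a non-negative multiple of a coordinate. Each coordinate occurs with a positive factor for some $\ell$, because $u_j\ne0$. Hence $Qt\in K$ if and only if $t\in\mathbf R^3_+$, and there is $\lambda\in K^*$ with $\lambda(Qt)=t_1+t_2+t_3$. The function $Q\circ f$ is admissible by Lemma 2.1 (ii), and its minimal and maximal values are the images of those of $f$.

Finally, in (1) we would have $\alpha_0=0$ and $\lambda(\beta_0)\ge1/4$, which excludes $\beta_0\le\alpha_0$. □

THEOREM 5.4. – Suppose that $n\le4$, or that $K$ is a direct sum of anti-lattice cones. The following statements are equivalent:

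(i) $K$ contains no disjoint triple;

(ii) (M) holds for every admissible function;

(iii) (1) holds for every admissible function with $X,Y\subset\mathbf R^2$.

PROOF. – Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 5.3.

Assume (i). If $n\le4$, then $(H_2)$ holds by Theorem 2.3 and Proposition 2.2. In a direct sum, non-zero elements of different summands form disjoint pairs. So in the second case there are at most two summands, and $(H_2)$ holds by Proposition 2.2. Theorem 5.1 gives (ii). □

COROLLARY 5.5. – Inequality (1) holds for all admissible functions:

(i) for $K=\mathbf R^n_+$, if and only if $n\le2$;

(ii) for a cone in $\mathbf R^3$, if and only if it is not linearly isomorphic to $\mathbf R^3_+$;

(iii) for the cone of positive semidefinite block diagonal matrices, real symmetric or Hermitian, with given block sizes, if and only if there are at most two blocks;

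(iv) for every cone $\{(t,z):t\ge|z|\}$, where $|\cdot|$ is a norm on $\mathbf R^{n-1}$, $n\ge2$.

In each positive case (M) holds as well.

PROOF. – (i) is immediate from Theorem 5.4. For (ii), the proof of Theorem 2.3 shows that $E$ has a free element unless $P$ is a triangle.

For (iii) it suffices to recall that a single block gives an anti-lattice cone, which is Kadison's theorem [4]. Indeed the functionals $H\mapsto\langle Hz,z\rangle$, $z\neq0$, span extreme rays of the dual cone, and the kernels of two non-zero matrices cannot cover the space. So Lemma 2.1 (i) applies.

For (iv) let $a$ be an extreme point of the dual unit ball. The functionals $t\pm\langle a,z\rangle$ span extreme rays of $K^*$, and their sum is positive on $K\setminus\{0\}$. If the first vanishes at two non-zero elements of $K$, the second is positive at both, so these elements do not form a disjoint pair. Hence a multiple of the first functional is free, and Theorem 5.1 applies. □

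For $n\ge5$ we do not know whether the absence of disjoint triples implies (M) for every cone.

## REFERENCES

[1] J. BENOIST - J. M. BORWEIN - N. POPOVICI, *A characterization of quasiconvex vector-valued functions*, Proc. Amer. Math. Soc., **131** (2003), pp. 1109-1113.

[2] F. FERRO, *Minimax type theorems for n-valued functions*, Ann. Mat. Pura Appl., (4) **132** (1982), pp. 113-130.

[3] F. FERRO, *A minimax theorem for vector-valued functions*, J. Optim. Theory Appl., **60** (1989), pp. 19-31.

[4] R. V. KADISON, *Order properties of bounded self-adjoint operators*, Proc. Amer. Math. Soc., **2** (1951), pp. 505-510.

[5] S. KAKUTANI, *A generalization of Brouwer's fixed point theorem*, Duke Math. J., **8** (1941), pp. 457-459.

[6] A. KALAUCH - B. LEMMENS - O. VAN GAANS, *Riesz completions, functional representations, and anti-lattices*, Positivity, **18** (2014), pp. 201-218.

[7] M. LASSONDE, *Fixed points for Kakutani factorizable multifunctions*, J. Math. Anal. Appl., **152** (1990), pp. 46-60.

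[8] D. T. LUC, *Theory of Vector Optimization*, Lecture Notes in Economics and Mathematical Systems, **319**, Springer, Berlin (1989).

[9] J. W. NIEUWENHUIS, *Some minimax theorems in vector-valued functions*, J. Optim. Theory Appl., **40** (1983), pp. 463-475.

[10] L. S. SHAPLEY, *Equilibrium points in games with vector payoffs*, Naval Res. Logist. Quart., **6** (1959), pp. 57-61.

[11] M. SION, *On general minimax theorems*, Pacific J. Math., **8** (1958), pp. 171-176.

[12] T. TANAKA, *Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions*, J. Optim. Theory Appl., **81** (1994), pp. 355-377.
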